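# Sharp limits for secant-type parameter choice by discrepancy principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far unsafeguarded secant iterations can be relied on to solve the discrepancy equation in Tikhonov regularization with a quadratic fidelity and exact minimizers. For a class of penalties containing the $\ell^1$ norm, the nuclear norm and discrete one-dimensional total variation (TV), the discrepancy is shown to be concave in the squared parameter, up to a Kantorovich factor of the operator. It follows that the switching secant method of Jin, Zhao and Zou, completed by a rule for horizontal secants, converges from all starting pairs if the condition number is at most $\kappa_1=1.700\ldots$. For one-dimensional TV this constant is optimal. A change of coordinate raises the bound to $\kappa_2=\tau+\sqrt\tau=2.890\ldots$, where $\tau$ is the golden ratio. For $\ell^1$ and one-dimensional TV, this cannot be improved by any stationary rule that uses only the last two parameters and discrepancies and is locally uniformly superlinear on linear equations. For two-dimensional anisotropic TV, every such rule fails on a denoising problem.

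*Keywords:* discrepancy principle; secant method; global convergence; Kantorovich inequality; total variation.

## 1. Introduction

Let $K:X\to Y$ be a bounded linear operator between real Hilbert spaces, and let $y^\delta\in Y$ be noisy data. Given a proper, convex and lower semicontinuous penalty $\psi\ge0$, we assume that

$$J_\eta(x)=\tfrac12\|Kx-y^\delta\|^2+\eta\psi(x)$$

has a minimizer $x_\eta$ for each $\eta>0$. The discrepancy principle (Morozov, 1966) selects $\eta$ from

$$D(\eta):=\tfrac12\|Kx_\eta-y^\delta\|^2=\delta^2. \tag{1.1}$$

Throughout, $D(0+)<\delta^2<D(\infty)$. Each evaluation of $D$ costs one minimization, and $D$ need not be differentiable, so secant iterations are a natural choice.

Jin *et al.* (2012) proposed a secant method that works in the coordinate $\eta$ when the current discrepancy is too small, and in $1/\eta$ when it is too large. They start it with a few steps of a model function method, following Kunisch & Zou (1998) and Xie & Zou (2002). They reported a large basin of convergence for nonsmooth models. Their explanation, convexity of $D$ in $1/\eta$, covers quadratic penalties only.

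For nonsmooth penalties, the results known to us for the unsafeguarded iteration are local. Building on Potra *et al.* (1998), Li *et al.* (2023) proved local three-step quadratic convergence of the secant method for polyhedral gauges, and Ma *et al.* (2026) treated the nuclear norm. For general scalar equations the secant method can have cycles of period four, in which the golden ratio appears (Garijo & Jarque, 2019), even when the function is increasing (Burdakov *et al.*, 2019). A four-cycle also marks the sharp threshold of Quartz *et al.* (2026) for depth-one Anderson acceleration of contractions. These works do not say for which operators and penalties a cycle can occur in (1.1).

We answer this question in terms of the condition number $\kappa(K)=\|K\|/\inf_{\|x\|=1}\|Kx\|$. Put

$$\tau=\frac{1+\sqrt5}{2},\qquad \Lambda(\kappa)=\frac14\Big(\kappa+\frac1\kappa\Big)^2,\qquad \kappa_1=\frac{\tau+\tau^{-1/2}}{\sqrt2},\qquad \kappa_2=\tau+\sqrt\tau .$$

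Then $\Lambda(\kappa_1)=\tau^2/2$ and $\Lambda(\kappa_2)=\tau^2$.

For the penalties of Assumption 2.2 below, we prove that the method of Jin *et al.* converges globally if $\kappa(K)\le\kappa_1$. With $\eta^2$ in place of the coordinate $\eta$, it converges globally if $\kappa(K)\le\kappa_2$. Both versions also converge globally for $\psi=\frac12\|\cdot\|^2$ with any $K$, and for $\ell^1$ with a class of ill-posed operators.

We then show that these results cannot be extended. The bound $\kappa_1$ is exact for the original method with one-dimensional TV, even with its model function start. The bound $\kappa_2$ is exact for $\ell^1$ and for one-dimensional TV over all rules of secant type (Definition 4.1). For two-dimensional anisotropic TV, all these rules can fail when $K=I$.

Section 2 establishes the concavity estimate, and Section 3 derives global convergence from it. The counterexamples occupy Section 4.

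## 2. Properties of the discrepancy function

The residual $r_\eta=y^\delta-Kx_\eta$ does not depend on the choice of minimizer, and

$$p_\eta:=\eta^{-1}K^*r_\eta\in\partial\psi(x_\eta).$$

We begin with a quantitative form of two familiar monotonicity properties.

**LEMMA 2.1** For $0<a<b$,

$$\|r_b\|^2-\|r_a\|^2\ge\frac{b+a}{b-a}\,\|r_b-r_a\|^2. \tag{2.1}$$

In particular, $D$ is nondecreasing, $D(\eta)/\eta^2$ is nonincreasing, and $D$ is locally Lipschitz on $(0,\infty)$.

*Proof.* Let $d=r_b-r_a=K(x_a-x_b)$. Monotonicity of $\partial\psi$ gives $\langle br_a-ar_b,d\rangle\ge0$. Since

$$2(br_a-ar_b)=(b-a)(r_a+r_b)-(a+b)d,$$

this is (2.1). Inserting $\|d\|\ge\|r_b\|-\|r_a\|\ge0$ yields $a\|r_b\|\le b\|r_a\|$. The two monotonicity properties imply the Lipschitz property. □

We call $D$ *$\Lambda$-concave* if

$$\frac{D(c)-D(b)}{c^2-b^2}\le\Lambda\,\frac{D(b)-D(a)}{b^2-a^2}\qquad\text{for all }0<a<b<c. \tag{2.2}$$

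For $\Lambda=1$ this is concavity in $\eta^2$. The condition is one-sided: as $\eta$ grows, the slope may drop by any factor, even to zero.

**ASSUMPTION 2.2** The penalty $\psi$ is positively homogeneous of degree one. Whenever $\partial\psi(x)\neq\emptyset$, there is an $s\in\partial\psi(x)$ with $\partial\psi(x)\subset\partial\psi(s)$.

Conditions of this kind come from nonlinear spectral theory (Burger *et al.*, 2016; Bungert *et al.*, 2021), where they identify the path for $K=I$ with a gradient flow. The case $K=I$ of Theorem 2.3 is essentially contained in that identification. Write $\operatorname{Sgn}=\partial|\cdot|$. The following penalties satisfy the assumption.

(a) For $\psi(x)=\sum_i\omega_i|x_i|$ on $\ell^2$ or $\mathbb R^N$, with $\omega_i>0$, take $s_i=\omega_i\operatorname{sign}x_i$, where $\operatorname{sign}0=0$. Every subgradient dominates $s$ entrywise in modulus, so $s\in\ell^2$.

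(b) For the nuclear norm of a matrix with compact singular value decomposition $U\Sigma V^T$, take $s=UV^T$.

(c) For one-dimensional TV, $\psi(x)=\sum_{i=1}^{N-1}|x_{i+1}-x_i|$, the subgradients are

$$p_i=z_{i-1}-z_i,\qquad z_0=z_N=0,\qquad z_i\in\operatorname{Sgn}(x_{i+1}-x_i)\quad(0<i<N). \tag{2.3}$$

Obtain $s$ by interpolating $z$ linearly between the end points and the jumps of $x$. Then $s_{i+1}-s_i=2z_i-z_{i-1}-z_{i+1}$ vanishes where $x$ has no jump. At a jump it is zero or has the sign of $z_i=\pm1$. Hence $\partial\psi(x)\subset\partial\psi(s)$.

**THEOREM 2.3** Let Assumption 2.2 hold and $\kappa(K)<\infty$. Then $D$ is $\Lambda(\kappa(K))$-concave.

*Proof.* Fix $a<b<c$, let $G=K^*K$, and choose $s$ for $x=x_b$ as in Assumption 2.2.

We first bound the right slope. Set $w=KG^{-1}s$, so that $K^*w=s$, and $d=r_c-r_b=K(x_b-x_c)$. The inequality $\langle s-p_c,x_b-x_c\rangle\ge0$ gives $\langle r_c,d\rangle\le c\|w\|\|d\|$. Together with (2.1),

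$$\frac{c+b}{c-b}\|d\|^2\le\|r_c\|^2-\|r_b\|^2=2\langle r_c,d\rangle-\|d\|^2\le2c\|w\|\|d\|-\|d\|^2 .$$

Thus $\|d\|\le(c-b)\|w\|$. The last expression increases with $\|d\|$ on $[0,c\|w\|]$, so

$$\|r_c\|^2-\|r_b\|^2\le(c^2-b^2)\|w\|^2=(c^2-b^2)\langle s,G^{-1}s\rangle. \tag{2.4}$$

This settles the case $s=0$.

Now let $s\ne0$. Both $p_b$ and $s$ lie in $\partial\psi(s)$, so homogeneity gives $\langle p_b,s\rangle=\psi(s)=\|s\|^2$. It also gives $\langle p_a,s\rangle\le\psi(s)$. Therefore $\langle r_b-r_a,Ks\rangle\ge(b-a)\|s\|^2$, and (2.1) yields

$$\|r_b\|^2-\|r_a\|^2\ge(b^2-a^2)\frac{\|s\|^4}{\langle s,Gs\rangle}. \tag{2.5}$$

The theorem follows from (2.4), (2.5) and the Kantorovich inequality (Greub & Rheinboldt, 1959),

$$\langle s,Gs\rangle\langle s,G^{-1}s\rangle\le\Lambda(\kappa(K))\|s\|^4. \qquad □$$

**REMARK 2.4** Property (2.2) also holds for two classes of ill-posed problems.

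(a) Let $\psi=\|\cdot\|_{\ell^1}$ and let the columns $K_i$ of $K$ be nonzero. The substitution $\tilde x_i=\|K_i\|x_i$ produces a weighted $\ell^1$ penalty and preserves $D$. If the normalized columns form a Riesz sequence, we may therefore use their condition number in Theorem 2.3. In particular, every injective diagonal operator has $\Lambda=1$.

(b) Let $\psi=\frac12\|\cdot\|^2$ and let $K$ be arbitrary. By the spectral theorem, $D(\sqrt u)$ is a positive mixture of the functions $u/(\lambda+\sqrt u)^2$, $\lambda\ge0$. Their derivatives $\lambda/(\lambda+\sqrt u)^3$ are nonincreasing, so again $\Lambda=1$.

## 3. Numerical algorithms

### 3.1 *Two switching secant methods*

**Algorithm 1** Switching secant method with exponent $\gamma\in\{1,2\}$

1. Choose distinct $\eta_0,\eta_1>0$. Write $f_k=D(\eta_k)-\delta^2$, and stop as soon as some $f_k$ vanishes.
2. For $k\ge1$, if $f_k\neq f_{k-1}$, define $\eta_{k+1}$ by
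$$\eta_{k+1}^{\,e}=\eta_k^{\,e}-f_k\,\frac{\eta_k^{\,e}-\eta_{k-1}^{\,e}}{f_k-f_{k-1}},\qquad e=\begin{cases}\gamma,&f_k<0,\\-1,&f_k>0.\end{cases}$$
3. If $f_k=f_{k-1}$, set $\eta_{k+1}=\frac12\min\{\eta_{k-1},\eta_k\}$.

For $\gamma=1$ this is Algorithm 2 of Jin *et al.* (2012). Step 3 only covers the case in which their formula is undefined. It is never used in our counterexamples.

**THEOREM 3.1** Let $D$ be $\Lambda$-concave with $\Lambda\le\gamma\tau^2/2$. Then (1.1) has a unique solution. From every starting pair, Algorithm 1 reaches this solution or converges to it.

**COROLLARY 3.2** The conclusion of Theorem 3.1 holds in each of the following cases:

(a) Assumption 2.2 holds and $\kappa(K)\le\kappa_\gamma$;

(b) $\psi=\|\cdot\|_{\ell^1}$ and the operator with normalized columns has condition number at most $\kappa_\gamma$;

(c) $\psi=\frac12\|\cdot\|^2$ and $K$ is arbitrary.

The corollary follows from Theorem 2.3 and Remark 2.4.

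### 3.2 *Proof of Theorem 3.1*

We use the variable $u=\eta^\gamma$ and write

$$f(u)=D(u^{1/\gamma})-\delta^2,\qquad f[a,b]=\frac{f(b)-f(a)}{b-a},\qquad\theta=\frac{\tau^2}{2}>1 .$$

For either value of $\gamma$, the hypothesis implies

$$f[b,c]\le\theta\Big(1+\frac cb\Big)f[a,b]\qquad(0<a<b<c). \tag{3.1}$$

Indeed, (2.2) gives the factor $\theta(b+c)/(a+b)$ if $\gamma=1$, and the factor $2\theta$ if $\gamma=2$.

**LEMMA 3.3** For each compact subset $A$ of $\{u>0:f(u)<f(\infty)\}$ there is a $c_A>0$ such that

$$|f(v)-f(u)|\ge c_A\min\{|v-u|,1\}\qquad(u\in A,\ v>0). \tag{3.2}$$

In particular, $f$ has exactly one zero $u^\dagger$.

*Proof.* Choose $0<\alpha<\beta<c$ with $A\subset(\alpha,\beta)$ and $f(\beta)<f(c)$. For $\alpha\le a<b\le\beta$, (3.1) gives

$$f[a,b]\ge\frac{f(c)-f(\beta)}{c\,\theta(1+c/\alpha)}>0 .$$

This proves (3.2) for $v\in[\alpha,\beta]$. Monotonicity extends it to all $v$, with a smaller constant. □

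Assume from now on that no iterate equals $u^\dagger$. Call a point *low* if it is below $u^\dagger$ and *high* if it is above.

If $u_{k-1}$ and $u_k$ lie on opposite sides, then $u_{k+1}$ lies strictly between them. If both are low, it exceeds both. If both are high, it is positive and below both. For a low point $a$ and a high point $z$, in either order, the next iterate satisfies

$$u_{k+1}\le\frac{f(z)\,a+|f(a)|\,z}{f(z)+|f(a)|}. \tag{3.3}$$

Equality holds if $u_k=a$. If $u_k=z$, the left side is the power mean of exponent $-1/\gamma$ with the same weights, which gives the inequality.

For low $a$ and high $H$, define

$$q_H(a)=\theta\Big(1+\frac Ha\Big)\frac{|f(a)|}{|f(a)|+f(H)} .$$

We call $a$ *$H$-admissible* if $q_H(a)\le\tau$. Every larger low point is then $H$-admissible too. Since $\theta(1+H/a)\ge\tau^2$ and $\tau(\tau-1)=1$, admissibility implies

$$|f(a)|\le\tau f(H). \tag{3.4}$$

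The next lemma shows how admissible points arise.

**LEMMA 3.4** Let $u_k=H$ be high, let $u_{k+1}$ be low, and put $a=u_{k+2}$. Then

$$H-a\ge(H-u^\dagger)\frac{f(H)}{f(H)+\delta^2}. \tag{3.5}$$

If $a$ is low, then

$$q_H(a)\le\tau-(\theta-1)(1-a/H). \tag{3.6}$$

*Proof.* Put $a_0=u_{k+1}$ and

$$\lambda=\frac{H-a}{H-a_0}=\frac{f(H)}{f(H)+|f(a_0)|}.$$

Since $a_0<u^\dagger$ and $|f(a_0)|\le\delta^2$, we obtain (3.5).

Let $a$ be low and $\Theta=\theta(1+H/a)$. By (3.1),

$$\frac{f(H)}{H-a}=f[a_0,H]=(1-\lambda)f[a_0,a]+\lambda f[a,H]\ge\Big(\frac{1-\lambda}{\Theta}+\lambda\Big)\frac{f(H)+|f(a)|}{H-a}.$$

Rearranging gives $q_H(a)\le(1-\lambda)(\Theta-1)$. As $1-\lambda\le a/H$, this is at most $\theta+(\theta-1)a/H$. Now use $2\theta-1=\tau$. □

After an admissible point, the iteration may still overshoot $H$. It cannot, however, remain above $H$ for two steps.

**LEMMA 3.5** Let $H$ be any high point. Let $u_{k-1}<u_k$ be low, with $u_k$ being $H$-admissible. If all high iterates among $u_k,\dots,u_n$ exceed $H$, then no two consecutive members of this list are high.

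*Proof.* Scale $f$ so that $f(H)=1$, and put

$$R(a,z)=|f(a)|\,\frac{z-H}{H-a}.$$

We show by induction that each pair $(u_{j-1},u_j)$, $k\le j\le n$, has one of three forms, in which $a$ is $H$-admissible and $z>H$:

- (I) $(a',a)$ with $a'<a$;
- (II) $(a,z)$ with $R(a,z)\le1$;
- (III) $(z,a)$ with $R(a,z)\le\tau$.

The first pair has form (I). Let $P=|f(a)|$ and let $v$ be the next iterate. In cases (II) and (III), (3.3) and $f(z)\ge1$ give

$$v-H\le\frac{a+Pz}{1+P}-H=\frac{R(a,z)-1}{1+P}\,(H-a). \tag{3.7}$$

*Case* (I). If $v$ is low, the new pair has form (I). Otherwise $v>H$, and (3.1) gives

$$v-a=\frac{P}{f[a',a]}\le q_H(a)(H-a)\le\tau(H-a).$$

By (3.4), $R(a,v)\le\tau(\tau-1)=1$. The new pair has form (II).

*Case* (II). By (3.7), $v\le H$, so $v$ is low. It exceeds $a$ and is therefore admissible. Put $Q=|f(v)|$. Applying (3.1) to $a<v<H$ yields

$$Q\,\frac{v-a}{H-v}\le q_H(v)(P-Q)\le\tau(P-Q).$$

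Adding $Q$ gives $Q(H-a)/(H-v)\le\tau P$. Hence $R(v,z)\le\tau R(a,z)\le\tau$, and the new pair has form (III).

*Case* (III). If $v$ is low, the new pair has form (I). Otherwise $v>H$, and (3.7) gives $R(a,v)\le(\tau-1)P/(1+P)<1$. The new pair has form (II). □

*Proof of Theorem* 3.1. We first record two estimates. If $u_{k-1},u_k,u_{k+1}$ lie in a fixed compact subset of $(0,\infty)$, local Lipschitz continuity and the update formula give

$$|f(u_i)|\le C|u_{k+1}-u_i|,\qquad i=k-1,k. \tag{3.8}$$

This also holds for Step 3, where the right side is bounded away from zero. If the low iterates stay away from zero, then for low $u_k$, (3.2) gives

$$0<u_{k+1}-u_k\le C|f(u_k)|\max\{1,|u_k-u_{k-1}|\}. \tag{3.9}$$

In that case the whole sequence is bounded, because only a step from two low points can exceed both of its predecessors.

If the iterates eventually stay on one side of $u^\dagger$, they converge monotonically, and (3.8) identifies the limit as $u^\dagger$. We may thus assume that both sides are visited infinitely often. Call $j\ge2$ *double* if $u_{j-1}$ and $u_j$ are both high.

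*Step 1: if $j$ is double, then $u_j$ is the smallest high iterate among $u_1,\dots,u_j$.* Let $H$ be that smallest value, and let $i\le j$ be the last index with $u_i=H$. Suppose $i<j$. Then $u_{i+1}<H$, so $u_{i+1}$ is low and $i+1\le j-2$. Next, $u_{i+2}<H$ is low as well, and it is $H$-admissible by Lemma 3.4. All later high iterates up to index $j$ exceed $H$. Lemma 3.5 now contradicts the fact that $j$ is double.

*Step 2: the low iterates tend to $u^\dagger$.* A low iterate $u_k$ with $k\ge3$ exceeds the preceding low iterate unless $k-1$ is double.

Suppose first that there are finitely many double indices. Then the low iterates eventually increase to a limit $\ell$, and the whole sequence is bounded. There are infinitely many consecutive triples of the form low, high, low. Applying (3.8) to them with $i=k-1$ gives $f(\ell)=0$.

Suppose next that there are infinitely many double indices. Then the set $\mathcal J$ of double indices $j$ with $u_{j+1}$ low is infinite. By Step 1, along $\mathcal J$,

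$$u_j\to L:=\inf\{u_i:\ i\ge1,\ u_i\text{ high}\}.$$

We claim that $L=u^\dagger$. If not, (3.5) gives $u_{j+2}\le u_j-c$ for $j\in\mathcal J$, with a fixed $c>0$. For large $j\in\mathcal J$, the point $u_{j+2}$ is then below $L$, hence low. By (3.6), $q_{u_j}(u_{j+2})\le\tau-c'$ with a fixed $c'>0$. For $u^\dagger<H<L$ we obtain

$$q_H(u_{j+2})\le(\tau-c')\,\frac{f(u_j)}{f(H)} .$$

Taking $H$ close to $L$ and $j$ large makes $u_{j+2}$ $H$-admissible. All later high iterates exceed $H$, so Lemma 3.5 excludes any further double index. This contradiction proves the claim.

Along $\mathcal J$ we have $0<\eta_j^{-1}-\eta_{j-1}^{-1}\le C\min\{u_{j-1}-u_j,1\}$. For large $j\in\mathcal J$, (3.2) therefore gives

$$0<\eta_{j+1}^{-1}-\eta_j^{-1}\le C f(u_j)\to0 .$$

Thus $u_{j+1}\to u^\dagger$ along $\mathcal J$. Between these indices the low iterates increase, so they all tend to $u^\dagger$.

*Step 3: the high iterates tend to $u^\dagger$.* By Step 2 the sequence is bounded, and the steps in (3.9) tend to zero. Hence the first member of each run of high iterates tends to $u^\dagger$. Each run is decreasing, which completes the proof. □

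## 4. Counterexamples and discussions

We now show that other coordinates and other switching rules cannot improve on $\kappa_2$.

**DEFINITION 4.1** A rule $\eta_{k+1}=\Phi(\delta;\eta_{k-1},f_{k-1};\eta_k,f_k)$ is of *secant type* if

$$\Phi\big(\delta;\eta',\sigma(\eta'-z);\eta,\sigma(\eta-z)\big)=z+o(|\eta-z|+|\eta'-z|)$$

as $\eta,\eta'\to z$ with $\eta,\eta',z$ distinct, uniformly for $(\delta,\sigma,z)$ in compact subsets of $(0,\infty)^3$.

The only requirement is thus superlinear behaviour on linear equations. The class contains secant steps in arbitrary $C^1$ coordinates with nonzero derivative, for both the parameter and the discrepancy. It is closed under switching among finitely many rules, so it contains Algorithm 1.

We say that a rule *fails* on a problem if, for a nonempty open set of starting pairs, it generates an infinite sequence that does not converge.

**THEOREM 4.2**

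(a) Let $\kappa>\kappa_2$, and let the penalty be $\ell^1$ or one-dimensional TV. There is a square matrix $K$ with $\kappa(K)=\kappa$ such that every rule of secant type fails for some $y^\delta$ and $\delta$.

(b) Let $\kappa>\kappa_1$. There is a one-dimensional TV problem with $\kappa(K)=\kappa$ on which Algorithm 1 with $\gamma=1$ fails. Given $j\ge1$, the problem can be chosen so that starting with $j$ steps of the two-parameter algorithm of Jin *et al.* (2012) also leads to nonconvergence, for an interval of initial guesses.

(c) For anisotropic TV on a $2\times100$ grid with $K=I$, every rule of secant type fails for some $y^\delta$ and $\delta$.

We use two lemmas. The first transfers an attracting cycle to nearby iterations.

**LEMMA 4.3** Let $A$ be continuous near $s_*$, and let $T$ be $C^1$ near $s_*$, with $T(s_*)=s_*$ and $|T'(s_*)|<1$. Suppose that maps $M_\varepsilon$ converge uniformly near $(A(s_*),s_*)$ to $(s',s)\mapsto(A(s),T(s))$. Then there are arbitrarily small rectangles around this point, each mapped into itself by $M_\varepsilon$ for all sufficiently small $\varepsilon$.

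*Proof.* Choose a small closed interval $I$ centred at $s_*$ with $T(I)\subset\operatorname{int}I$. Choose a small closed interval $I'$ with $A(I)\subset\operatorname{int}I'$. The limit map sends $I'\times I$ into a compact subset of its interior, and uniform convergence gives the claim. □

The second lemma produces a cycle from three slopes. The order of the four points is that of Garijo & Jarque (2019) and Burdakov *et al.* (2019).

**LEMMA 4.4** Let $\sigma_L,\sigma_M,\sigma_R>0$ satisfy

$$\sigma_M>\tau^2(\sigma_L+\sigma_R). \tag{4.1}$$

Suppose that for each small $h>0$ there are data for which $D'(\eta)/\eta$ equals $\sigma_L$, $\sigma_M$, $\sigma_R$ on three consecutive intervals of lengths $h\sigma_M/\sigma_R$, $h$, $h\sigma_M/\sigma_L$. Suppose also that $1$ is an end point of the middle interval, and that $D(1)>0$ does not depend on $h$. Then every rule of secant type fails for all sufficiently small $h$ and a suitable $\delta$.

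*Proof.* Put $k=\sigma_L/\sigma_R$, $s_1=k/(k+\tau)$ and $s_*=k\tau/(1+k\tau)$. Then $0<s_1<s_*<1$, and direct calculation gives

$$\frac{\sigma_Rs_*+\sigma_L(1-s_1)}{s_*-s_1}=\tau^2(\sigma_L+\sigma_R).$$

By (4.1) and continuity, there are $s_1<\alpha<\beta<s_*$ with

$$\sigma_M(\beta-\alpha)=\sigma_R\beta+\sigma_L(1-\alpha). \tag{4.2}$$

Let $g$ be the continuous function that equals $\sigma_L(s-1)$ for $s\le\alpha$, has slope $\sigma_M$ on $[\alpha,\beta]$, and equals $\sigma_Rs$ for $s\ge\beta$.

Start the ordinary secant method for $g$ at a pair $(s',s)$ near $(1,s_*)$. The next four iterates are $0,\ \tilde s,\ 1,\ T(s)$, where

$$\frac1{\tilde s}=\frac1s+\frac1k,\qquad\frac1{1-T(s)}=\frac1{1-\tilde s}+k .$$

At $s=s_*$ we have $\tilde s=s_1$. In the coordinate $\xi=s/(k(1-s))$, the map $T$ becomes $\xi\mapsto1+\xi/(1+\xi)$, and $s_*$ becomes $\tau$. Hence $T(s_*)=s_*$ and $T'(s_*)=\tau^{-4}$.

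Now put $\varepsilon=h/(\beta-\alpha)$ and $\eta=\bar\eta+\varepsilon s$, with $\bar\eta$ chosen so that $[\alpha,\beta]$ corresponds to the middle interval. By (4.2), the three intervals cover a fixed neighbourhood of $[0,1]$ in the variable $s$. Let $\delta^2$ be the value of $D$ at the zero of $g$. As $h\to0$, we have $\delta^2\to D(1)$, and $(D-\delta^2)/\varepsilon\to g$ uniformly on that neighbourhood.

Near each of the four pairs in the cycle, the two data points lie on a line whose slope stays in a compact subset of $(0,\infty)$ and whose zero is within $O(\varepsilon)$ of both parameters. By Definition 4.1, the rescaled rule converges uniformly there to the secant map of $g$. Lemma 4.3, with $A\equiv1$, gives a rectangle to which the iteration returns every four steps. We can take it disjoint from the diagonal, so these orbits do not converge. □

To compute the slopes we use the value function $F(\eta)=D(\eta)+\eta\psi(x_\eta)$. It satisfies $F'(\eta)=\psi(x_\eta)$ wherever $\psi(x_\eta)$ is continuous (Jin *et al.*, 2012, Theorem 3.3). Along an affine piece of the solution path, therefore,

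$$D'(\eta)/\eta=-\frac{\mathrm d}{\mathrm d\eta}\psi(x_\eta). \tag{4.3}$$

Examples 1–3 use the same type of operator. Given $\kappa>1$ and orthonormal vectors $e_1,e_2$, set

$$\rho=\frac{\kappa^2-1}{\kappa^2+1},\qquad G=I+\rho(e_1e_2^T+e_2e_1^T),\qquad K=G^{1/2}.$$

Then $\kappa(K)=\kappa$ and $\Lambda:=\Lambda(\kappa)=1/(1-\rho^2)$. We specify the data through $q=Ky^\delta$, so that the optimality condition is $q-Gx\in\eta\,\partial\psi(x)$. We write $b=1-h$.

### 4.1 *Example 1: $L^2$–$\ell^1$*

In $\mathbb R^{n+1}$, let $w=\sqrt n$, $e_1=(1,\dots,1,0)/w$ and $e_2=(0,\dots,0,1)$. Take $n$ so large that $\rho w>1$, and set

$$v_1=\Lambda(w-\rho),\qquad v_2=\Lambda(\rho w-1),\qquad q=(w+\rho v_2h)e_1+(1+v_2h)e_2 .$$

Note that $v_1-\rho v_2=w$ and $\rho v_1-v_2=1$. The minimizers are given by the following table, in coordinates with respect to $(e_1,e_2)$.

| Range of $\eta$ | $x_\eta$ | $q-Gx_\eta$ |
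|---|---|---|
| $\big[b\frac{\rho w-1}{\rho w+1},\,b\big]$ | $(v_1h+w(b-\eta),\ 0)$ | $(\eta w,\ b-\rho w(b-\eta))$ |
| $[b,1]$ | $(v_1(1-\eta),\ v_2(\eta-b))$ | $(\eta w,\ \eta)$ |
| $[1,1+v_2h]$ | $(0,\ 1+v_2h-\eta)$ | $(w+\rho(\eta-1),\ \eta)$ |

In each row $x_\eta\ge0$. The entries of $q-Gx_\eta$ lie in $[-\eta,\eta]$ and equal $\eta$ on the support of $x_\eta$. This verifies optimality. By (4.3),

$$(\sigma_L,\sigma_M,\sigma_R)=\big(n,\ \Lambda(n-2\rho\sqrt n+1),\ 1\big).$$

If $\kappa>\kappa_2$, then $\Lambda>\tau^2$. For large $n$, both (4.1) and $v_2\ge\sigma_M/\sigma_L$ hold. The length of the first interval stays away from zero as $h\to0$. Finally, $r_1=K^{-1}(we_1+e_2)\ne0$ does not depend on $h$. Lemma 4.4 proves Theorem 4.2(a) for $\ell^1$.

Since $\sigma_M/\sigma_L\to\Lambda$ as $n\to\infty$, this example also shows that the constant in Theorem 2.3 is optimal for every $\kappa>1$.

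### 4.2 *Example 2: $L^2$–TV in one dimension*

Divide the indices into six consecutive blocks $B_1,\dots,B_6$ of lengths $L,n,n,1,1,L$, where $n\ge2$. Define

$$e_0=\frac{\mathbf 1_{B_6}-\mathbf 1_{B_1}}{\sqrt{2L}},\qquad e_1=\frac{\mathbf 1_{B_2}-\mathbf 1_{B_3}}{\sqrt{2n}},\qquad e_2=\frac{\mathbf 1_{B_5}-\mathbf 1_{B_4}}{\sqrt2},$$

and $w_0=\sqrt{2/L}$, $w_1=\sqrt{8/n}$, $w_2=\sqrt8$. Let $\bar x$ be the staircase with block values $0,R,R,2R,2R,3R$. Both $\bar x$ and $e_0$ are fixed by $G$.

For $\mu_1,\mu_2\in[0,1]$, consider

$$p(\mu_1,\mu_2)=w_0e_0+\mu_1w_1e_1-\mu_2w_2e_2 .$$

It has the form $p_i=z_{i-1}-z_i$, where $z$ is linear on each block and takes the values $0,\,1,\,1-2\mu_1,\,1,\,1-2\mu_2,\,1,\,0$ at the block boundaries. Let

$$x=\bar x-\eta w_0e_0+w_1(\xi_1e_1+\xi_2e_2),\qquad\xi_1,\xi_2\ge0, \tag{4.4}$$

and suppose that the three jumps of the staircase remain positive. By (2.3), $p(\mu_1,\mu_2)\in\partial\psi(x)$ provided that $\mu_1=1$ when $\xi_1>0$, and $\mu_2=0$ when $\xi_2>0$.

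Take

$$q=\bar x+w_1(1+\Lambda\rho^2h)e_1+w_1\Lambda\rho h\,e_2 .$$

Using $1+\Lambda\rho^2=\Lambda$, one checks that $q-Gx=\eta\,p(\mu_1,\mu_2)$ for the following values.

| Range of $\eta$ | $(\xi_1,\xi_2)$ | $(\mu_1,\mu_2)$ |
|---|---|---|
| $[n^{-1/2},b]$ | $(\Lambda h+b-\eta,\ 0)$ | $\big(1,\ \rho(b-\eta)/(\eta\sqrt n)\big)$ |
| $[b,1]$ | $(\Lambda(1-\eta),\ \Lambda\rho(\eta-b))$ | $(1,0)$ |
| $[1,2]$ | $(0,\ \Lambda\rho h)$ | $(1/\eta,0)$ |

Fix $R$, depending only on $\Lambda$, so large that the three jumps stay positive. Then (4.4) is the minimizer, and $\psi(x_\eta)=3R-\eta w_0^2+w_1^2\xi_1$. With $\nu=w_0^2/w_1^2=n/(4L)$, we obtain

$$(\sigma_L,\sigma_M,\sigma_R)=w_1^2\,(1+\nu,\ \Lambda+\nu,\ \nu),\qquad D(1)=\tfrac12w_1^2(\Lambda+\nu). \tag{4.5}$$

If $\Lambda>\tau^2$, then (4.1) holds for large $L$. Lemma 4.4 completes the proof of Theorem 4.2(a).

### 4.3 *Example 3: the original and hybrid algorithms*

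For $\gamma=1$ a cycle appears earlier. An overshoot towards $\eta=0$ nearly halves the secant slope in the coordinate $\eta$, and the left piece of Example 2 is long enough to exploit this.

Let $\kappa>\kappa_1$, that is, $2\Lambda>\tau^2$. Choose $a\in(0,1)$ so small that $m=2/(1+a)$ satisfies $m\Lambda>\tau^2$. We can then choose $\beta>0$ with

$$\frac{\tau^2-m}{\Lambda-1}<\beta<\frac{\tau^2}{\Lambda}. \tag{4.6}$$

Fix $n>a^{-2}$ in Example 2 and let $L\to\infty$, with

$$\varepsilon=\nu\,\frac{1-a}{a},\qquad h=\beta\varepsilon,\qquad\delta^2=D(1)-w_1^2\varepsilon .$$

By (4.5), locally uniformly in $s$,

$$\frac{D(1+\varepsilon s)-\delta^2}{w_1^2\varepsilon}\to g(s)=\begin{cases}s+1-(\Lambda-1)\beta,&s\le-\beta,\\1+\Lambda s,&-\beta\le s\le0,\\1,&s\ge0.\end{cases}$$

Also $D(\eta)-\delta^2\to-w_1^2(1-\eta^2)/2$ uniformly near $\eta=a$.

Put $s_*=m-\tau^2+(\Lambda-1)\beta$. By (4.6), $s_*>0$ and $s_*-m<-\beta$. For $s$ near $s_*$ we therefore have

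$$P:=-g(s-m)=\tau-(s-s_*).$$

Start at $(1+\varepsilon s',1+\varepsilon s)$, where $s$ is near $s_*$ and $s'>s$ is bounded. The next four steps are as follows, with all errors uniform.

1. The secant slope in the coordinate $1/\eta$ is $-w_1^2\nu(1+o(1))$. The new reciprocal is $1+\varepsilon/\nu+o(1)$, so the new iterate is $a+o(1)$. It is low.
2. The secant slope in the coordinate $\eta$ tends to $w_1^2(1+a)/2=w_1^2/m$. The new iterate is $1+\varepsilon(s-m+o(1))$. It is low, since $P>0$.
3. The slope has the same limit. The new iterate is $1+\varepsilon(A(s)+o(1))$, where $A(s)=s-m+mP>s$. It is high.
4. On the scale $\varepsilon$, the reciprocal step tends to the ordinary secant step for $g$. The new iterate is $1+\varepsilon(T(s)+o(1))$, where $T(s)=s-m+mP^2/(1+P)$.

Since $\tau^2=1+\tau$ and $0<m<2$,

$$T(s_*)=s_*,\qquad T'(s_*)=1-m(1-\tau^{-4})\in(-1,1).$$

Lemma 4.3 gives an invariant rectangle $I'\times I$ disjoint from the diagonal. This proves the first assertion of Theorem 4.2(b).

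It remains to treat the model function start. The two-parameter algorithm (Jin *et al.*, 2012, Algorithm 1) uses a fixed $\hat\alpha\in[0,1)$ and the number

$$t=\frac{D(\infty)-D(\eta)}{\psi(x_\eta)}-2\eta .$$

Its relaxed model of the discrepancy at $\zeta$ is an affine function of $\zeta^2/(t+\zeta)^2$. The model takes the value $\hat\alpha\delta^2$ at $\zeta=0$ and $D(\eta)$ at $\zeta=\eta$. For $t>0$ and $D(\eta)>\delta^2$, the next iterate $\eta_+$ is thus given by

$$\frac{\eta_+}{t+\eta_+}=\frac{\eta}{t+\eta}\left(\frac{(1-\hat\alpha)\delta^2}{D(\eta)-\hat\alpha\delta^2}\right)^{1/2}.$$

In our example, $D(\eta)$ and $\psi(x_\eta)$ stay bounded near $\eta=1$. The distance of $x_\eta$ from the constant vectors tends to infinity with $L$. Hence $D(\infty)\to\infty$ and $t\to\infty$. Since $\delta^2\to\Lambda w_1^2/2$, one step acts on bounded $s>0$ as

$$s\mapsto s-C+o(1),\qquad C=\frac1{(1-\hat\alpha)\Lambda}.$$

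Take $\eta_0=1+\varepsilon s_0$, with $s_0$ in a small interval around $s_*+jC$. After $j$ steps, the last two scaled iterates satisfy $s'>s$ and $s\in I$. Four secant steps then lead into $I'\times I$. This completes the proof of Theorem 4.2(b).

### 4.4 *Example 4: two-dimensional TV denoising*

Let $K=I$ and $\psi(x)=\|\nabla x\|_1$, where $\nabla$ takes differences along the edges of the $2\times100$ grid. Let $A$ be the first 50 columns, let $o$ be the pixel $(1,51)$, and let $B$ consist of the other 99 pixels. Both $A$ and $B$ are connected.

Four edges join different parts: one from $A$ to $o$, two from $o$ to $B$, and one from $A$ to $B$. Orient them in these directions. Let $z^0$ equal $1$ on these edges and $0$ elsewhere, and set

$$y^\delta=\nabla^Tz^0+d\,\mathbf 1_B,\qquad d=\tfrac{102}{99}h .$$

Optimality means that $y^\delta-x=\nabla^T\zeta$ with $\zeta_e\in\eta\operatorname{Sgn}((\nabla x)_e)$ on every edge $e$.

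Write $\eta=1+t$, and let $x$ take the constant values $x_A,x_o,x_B$ on the three parts. Let $\zeta$ equal $1+t_1$ from $A$ to $o$, $1+t_2$ on both edges from $o$ to $B$, and $1+t$ from $A$ to $B$. Summing the equations over each part gives

$$100x_A=t_1+t,\qquad x_o=2t_2-t_1,\qquad99(d-x_B)=2t_2+t .$$

These are solved as follows.

| Range of $t$ | $x_A$ | $x_o$ | $x_B$ | $(t_1,t_2)$ |
|---|---|---|---|---|
| $[-20h,0]$ | $3t/101$ | $x_A$ | $d-3t/99$ | $(2t-x_o,\ t)$ |
| $[0,h]$ | $t/50$ | $t$ | $d-3t/99$ | $(t,\ t)$ |
| $[h,20h]$ | $t/50$ | $h-(t-h)/50$ | $x_o$ | $(t,\ (t+x_o)/2)$ |

In every row $x_A\le x_o\le x_B$ and $t_1,t_2\le t$, with $t_i=t$ wherever the corresponding jump is positive. The remaining equations inside $A$ and inside $B$ have right sides of size $O(h)$ and sum zero. They are solved by flows of size $O(h)$ on spanning trees. For small $h$ we thus have $|\zeta_e|\le\eta$ on all edges, and $x=x_\eta$.

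Since $\psi(x_\eta)=3x_B-2x_A-x_o$, (4.3) gives

$$\sigma_L=\frac9{99}+\frac9{101},\qquad\sigma_M=1+\frac4{100}+\frac9{99},\qquad\sigma_R=\frac8{100}.$$

Here $\tau^2(\sigma_L+\sigma_R)<0.7<\sigma_M$, $\sigma_M/\sigma_R<15$ and $\sigma_M/\sigma_L<7$. The residual $r_1=\nabla^Tz^0\neq0$ does not depend on $h$. Lemma 4.4 proves Theorem 4.2(c). □

## 5. Concluding remarks

Concavity in $\eta^2$, up to the Kantorovich constant, replaces convexity in $1/\eta$ for the penalties of Assumption 2.2. For one-dimensional TV, the method of Jin *et al.* (2012) converges globally on all problems of condition number at most $\kappa$ exactly when $\kappa\le\kappa_1$. For that penalty and for $\ell^1$, some rule of secant type has this property exactly when $\kappa\le\tau+\sqrt\tau$.

The counterexamples do not cover methods that retain a bracket or use the value function at every step. They show when an ingredient beyond the rules of Definition 4.1 becomes necessary. They are consistent with the known local convergence theorems, whose neighbourhoods depend on the data.

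We have assumed exact minimization and have not proved a global rate. For the original method with the $\ell^1$ penalty, we have only located the threshold in $[\kappa_1,\kappa_2]$.
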